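# Confounder Detection via Within-Pair Dominance: Exact Conditions and an Optimal Query Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational estimates of treatment effects are biased when decisions rest on information missing from the records. Plečko, Okanović, Hoefler and Bareinboim proposed recovering this information by asking an expert to compare treated and untreated units. Their main theorem gives conditions under which the hidden variables of the treated unit are stochastically larger. We weaken the hypotheses of that theorem and strengthen its conclusion. Log-supermodularity can be replaced by association, which is also necessary, and one of the two derivative conditions for $Z$-dominance can be dropped. Log-supermodularity turns out to characterize a stronger order, which we call *within-pair dominance*. Under this order, the asymmetry in the expert's answers is at least the total variation distance between the two groups, in every dimension and with the optimal constant. Stochastic dominance alone gives no such bound. It follows that the answers bound the confounding bias. If $k$ of $d$ hidden variables account for a bias $\varepsilon$ and $d\ge(2k)^4$, then $\Theta(k^2\varepsilon^{-2}\log d)$ pairs are necessary and sufficient to find a treatment-related variable. We also obtain exact thresholds for $Z$-dominance in Gaussian models with positively correlated observed and hidden variables, to which the earlier theorem does not apply.

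## 1 Introduction

Adjusting for recorded covariates $Z$ identifies the effect of a treatment $X$ on an outcome $Y$ when $Z$ accounts for their common causes. A decision-maker may, however, also act on unrecorded variables $U$. In the design of Plečko et al. [1], called *confounder detection via treatment intent*, the decision-maker is shown a treated and an untreated unit and explains the difference in treatment. The units agree on $Z$ ($Z$-matching), or they agree on the propensity score ($\pi$-matching), or the treated unit has the smaller $Z$ ($Z$-dominance). The main theorem of [1] gives conditions under which the treated unit then has the stochastically larger $U$. The intensive-care setting of that paper shows what is left open.

**Example 1 (Correlated severity markers).** Let $X$ be mechanical ventilation, $Z$ a recorded severity score, and $U$ unrecorded difficulty breathing. Take $(Z,U)$ standard bivariate Gaussian with correlation $\rho>0$. Let treatment have probability $\sigma(\alpha+\beta Z+\gamma U)$, where $\sigma$ is the logistic function and $\beta,\gamma>0$. The $Z$-dominance condition of [1] fails in the tails, however small $\rho$ is. Nevertheless, we show that a treated patient at $z'$ dominates an untreated patient at $z\ge z'$ exactly when
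$$\rho\,(z-z')\le\gamma(1-\rho^2).$$

A second gap concerns what the expert is able to report.

**Example 1 (Continued: many hidden markers).** Suppose there are $d$ hidden markers, and the physician reports which patient is worse on each. Stochastic dominance says that no marker favors the untreated patient on average. It does not say that any marker noticeably favors the treated one. We construct a model where dominance holds and $U$ determines treatment, yet $\exp(\Omega(d^{1/3}))$ reports are needed to notice any confounding.

We therefore ask for the exact conditions behind dominance, and for a form of dominance that guarantees informative answers. Our contributions are these:

1. We prove the three orderings of [1, Thm. 1] under strictly weaker assumptions. Under the original assumptions we prove a strictly stronger, quantitative conclusion for $Z$-matching and $Z$-dominance. Both dependence conditions are necessary (Theorem 1).
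2. We find exact thresholds for Gaussian models with probit and logistic treatment (Theorem 2).
3. We bound the confounding bias by the expert's answers, and determine the required number of pairs up to a constant factor (Theorem 3).

**Related work.** The closest work is [1], and we know of no later improvement of its main theorem. Association was introduced in [2]. That an increasing reweighting raises an associated law is classical [3, Sec. 6.B], and our results under association are short applications of this fact. The quantitative bound for binary variables uses a device of Newman [4].

The within-pair results condition two draws on their coordinatewise minimum and maximum. This is the *folding* of Reimer, developed by van den Berg and Gandolfi [5]. Related refinements of the FKG and four functions inequalities are due to Björner, Christofides, and Chan and Pak (see [6]). In one dimension, within-pair dominance is the likelihood ratio order in the bivariate form of [7]. Rosenbaum [8] used Holley's inequality to study tests for hidden bias, and Graham and Grimmett [9] proved influence inequalities for log-supermodular measures. Our Gaussian proofs start from the usual latent representation of skew-normal laws [10].

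## 2 Confounder Detection via Within-Pair Dominance

Let $X\in\{0,1\}$, and let $U$ take values in a product of $d$ Borel subsets of $\mathbb R$. Write $\pi(z,u)=P(X=1\mid z,u)$ and assume $\pi(z):=P(X=1\mid z)\in(0,1)$. Put
$$P_z=P(U\mid Z=z),\qquad P_z^x=P(U\mid Z=z,X=x).$$
Inequalities between vectors or matrices are entrywise. We write $P\succeq_{st}Q$ if $\int\phi\,dP\ge\int\phi\,dQ$ for all bounded non-decreasing $\phi$. We use four assumptions.

- **(M)** Each $\pi(z,\cdot)$ is non-decreasing.
- **(A)** Each $P_z$ is *associated*: bounded non-decreasing functions have non-negative covariance.
- **(L)** Each $P_z$ has a density $g_z$ with respect to a $\sigma$-finite product measure that is *log-supermodular*: $g_z(u)g_z(v)\le g_z(u\wedge v)g_z(u\vee v)$.
- **(C)** For the values $z'\le z$ being compared, either $P^1_{z'}$ has a non-decreasing density with respect to $P_z$, or $P_z^0$ has a non-increasing density with respect to $P_{z'}$.

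Assumption (L) implies (A) [11], and the converse fails (Example 2). The theorem of [1] assumes (M) and (L). For $Z$-dominance it also assumes that, for some $x$, the function $h^{(x)}(z,u)=P(X=x\mid z,u)g_z(u)$ is positive and twice differentiable, with
$$\text{(iii-a)}\quad \partial_{u_j}\partial_{u_k}\log h^{(x)}\ge0\ \ (j\ne k),\qquad\qquad\text{(iii-b)}\quad\partial_{z_l}\partial_{u_j}\log h^{(x)}\le0 .$$

Let $V\sim P$ and $W\sim Q$ be independent. They represent the hidden vectors of the treated and the untreated unit. Set
$$T^+=\{l:V_l>W_l\},\qquad T^-=\{l:V_l<W_l\},\qquad \Delta_l=P(l\in T^+)-P(l\in T^-).$$
Under the perfect extraction model of [1], $T^+$ is the expert's list of hidden explanations. The list for the reversed comparison is $T^-$.

**Definition 1.** $P$ *dominates $Q$ within pairs*, written $P\succeq_{wp}Q$, if for every set function $\phi$ that is non-decreasing under inclusion,
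$$\mathbb E[\phi(T^+)\mid V\wedge W,\,V\vee W]\ \ge\ \mathbb E[\phi(T^-)\mid V\wedge W,\,V\vee W]\quad\text{a.s.}$$

Thus the treated unit keeps its advantage after the two values of every variable are revealed, without saying whose they are. This order implies $\succeq_{st}$. We now state the main result. Proofs are in Appendix A and further examples are in Appendix B.

**Theorem 1 (Sharp dominance of matching strategies).** *Assume (M).*

*(a) Under (A),*
$$P_z^1\succeq_{st}P_z^0,\tag{1}$$
$$P(U\mid\pi(Z)=p,X=1)\succeq_{st}P(U\mid\pi(Z)=p,X=0),\tag{2}$$
$$P^1_{z'}\succeq_{st}P^0_z,\tag{3}$$
*where (3) also assumes (C). Condition (iii-b) alone implies (C), so (iii-a) is not needed.*

*(b) Under (L), the orderings (1) and, given (C), (3) hold with $\succeq_{wp}$ in place of $\succeq_{st}$. The corresponding pairs satisfy*
$$\sum_{l\in K}\Delta_l\ \ge\ d_{TV}(V_K,W_K)\qquad\text{for every }K\subseteq[d],\tag{4}$$
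*where $d_{TV}(V_K,W_K)=\sup_E|P(V_K\in E)-P(W_K\in E)|$. If $U\in\{0,1\}^d$, then (4) holds for all three strategies under the assumptions of (a).*

*(c) The ordering (1) holds for every propensity satisfying (M) only if $P_z$ is associated. Suppose $g_z$ is positive on a finite grid, or is a positive continuous density on $\mathbb R^d$. Then (1) holds within pairs for every such propensity only if $g_z$ is log-supermodular. The constant $1$ in (4) is optimal for every $|K|\ge1$.*

Inequality (4) says that any difference between the groups, including one arising from interactions among many hidden variables, appears at full size in comparisons of one variable at a time. We treat the three strategies in turn.

### 2.1 $Z$-Matching

Each notion of dominance corresponds to its own notion of positive dependence.

**Proposition 1 ($Z$-matching, exact conditions).** *Fix $P_z$, and let the propensity range over all functions satisfying (M).*

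1. *Every marginal of $P_z^1$ always dominates that of $P_z^0$ if and only if $P_z(\cdot\mid U_l>t)\succeq_{st}P_z$ whenever $P_z(U_l>t)>0$.*
2. *$P_z^1\succeq_{st}P_z^0$ always holds if and only if $P_z$ is associated.*
3. *$P_z^1\succeq_{wp}P_z^0$ always holds if $g_z$ is log-supermodular. The converse holds for the densities in Theorem 1(c).*

Part 1 settles the relaxation to marginal dominance proposed as future work in [1]. Its condition is strictly weaker than association (Example 3). The next two results show why the step from part 2 to part 3 matters.

**Proposition 2 (From dominance to signal).** *If $P\succeq_{wp}Q$, then $P\succeq_{st}Q$ and (4) holds. On $\{0,1\}^d$, the ordering $P\succeq_{st}Q$ already implies (4).*

**Proposition 3 (Dominance without signal).** *For every $m\ge1$ there is a model with $d=m^3$ and constant $Z$ that satisfies (M) and (A), has $d_{TV}(V,W)=1$, and has the following property. The law of $(T^+,T^-)$ is within total variation distance*
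$$\epsilon_m=4e^{-m/2}+m^22^{-m}$$
*of its law when $X$ is independent of $U$.*

In this model (1) holds, but $\sum_l\Delta_l\le2d\epsilon_m\to0$. Any test with fixed non-trivial power needs $\Omega(1/\epsilon_m)$ independent reports. So (4) cannot be deduced from the conclusion of [1, Thm. 1], even with a loss polynomial in $d$.

### 2.2 $\pi$-Matching

The balancing argument of [1] carries the weaker assumption over to propensity scores.

**Proposition 4 ($\pi$-matching).** *If (1) holds for every $z$, then (2) holds.*

For binary $U$, as in the semi-synthetic study of [1], this gives (4). For general $U$, however, $\pi$-matching can lose almost all of the signal even under (L) (Example 4). Its omission from the first statement of Theorem 1(b) is therefore unavoidable.

### 2.3 $Z$-Dominance

The proof in [1] compares two values of $Z$ at a fixed treatment level. It needs log-supermodularity to survive conditioning on the collider $X$, which is condition (iii-a). This fails even for independent covariates with logistic treatment (Example 2). We instead compare both units with a law that is not conditioned on $X$.

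**Proposition 5 ($Z$-dominance).** *Assume (M) and let $z'\le z$.*

1. *Condition (iii-b) implies (C).*
2. *Given (C), assumption (A) implies $P_{z'}^1\succeq_{st}P_z^0$, and (L) implies $P_{z'}^1\succeq_{wp}P_z^0$.*
3. *Under (A), the ordering (3) holds for every propensity satisfying (M) if and only if $P_{z'}\succeq_{st}P_z$.*

By part 3, any guarantee for positively dependent $Z$ and $U$ must use the strength of selection. We compute this trade-off in the model
$$U\mid Z=z\sim\mathcal N(\Lambda z,\Sigma),\qquad\pi(z,u)=F(\alpha+\beta^\top z+\gamma^\top u),\qquad z\in\mathbb R^{d_Z},\tag{5}$$
with $\Sigma$ positive definite and $\gamma\ne0$. Put
$$c=\Sigma\gamma,\qquad s^2=\gamma^\top\Sigma\gamma,\qquad\theta=\beta+\Lambda^\top\gamma .$$
The next theorem assumes none of (M), (A), (L) and (C).

**Theorem 2 (Gaussian thresholds).**

*(a) For any non-constant, non-decreasing $F:\mathbb R\to[0,1]$, the ordering (1) holds if and only if $c\ge0$.*

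*(b) Let $F$ be the standard normal distribution function and let $\theta\ge0$. Then (3) holds for all $z'\le z$ if and only if*
$$c\ge0\quad\text{and}\quad(1+s^2)\Lambda\le c\,\theta^\top .$$

*(c) Let $F=\sigma$, $c\ge0$ and $e=z-z'$. Then (3) requires $\Lambda e\le c$, and it holds whenever*
$$\Lambda e\le\min\Big\{1,\frac{4+\theta^\top e}{4+s^2}\Big\}\,c .$$
*In particular, if $s^2\Lambda e\le(\theta^\top e)\,c$, then (3) holds if and only if $\Lambda e\le c$.*

The side condition in (c) is automatic when $d=1$, $\gamma>0$ and $\beta^\top e\ge0$. This gives the threshold in Example 1. With a probit link, the same example has dominance at every gap exactly when $\rho/(1-\rho^2)\le\beta\gamma$.

**Comparison with the derivative conditions.** For both links, the mixed derivatives in (iii-b) form the matrix $\Sigma^{-1}\Lambda+(\log F_x)''\gamma\beta^\top$, where $F_1=F$ and $F_0=1-F$. The second term vanishes in one tail, as [1, App. B] observes in the scalar logistic case. Hence (iii-b) forces $\Sigma^{-1}\Lambda\le0$. Since (L) forces $\Sigma\ge0$, we get $\Lambda\le0$. The $Z$-dominance theorem of [1] thus covers no probit or logistic model (5) in which $\Lambda$ has a positive entry.

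### 2.4 Extraction, Bias and Budget

Draw $Z$ from $P(Z\mid X=1)$, form a $Z$-matched pair, and let $\bar\Delta_l$ be the resulting average of $\Delta_l$. Let the potential outcomes $Y_0,Y_1$ lie in $[0,1]$, with $Y=Y_X$. When the effect of treatment on the treated is estimated by adjusting for $Z$ alone, the bias is
$$\mathrm{Bias}=\mathbb E\big[Y-\mathbb E[Y\mid Z,X=0]\ \big|\ X=1\big]-\mathbb E[Y_1-Y_0\mid X=1].$$
Call $K\subseteq[d]$ *sufficient* if $Y_0\perp\!\!\!\perp X\mid Z,U_K$.

**Theorem 3 (Bias bound and optimal budget).** *Assume (M), and assume either (L), or (A) with binary $U$.*

*(a) For every sufficient set $K$,*
$$|\mathrm{Bias}|\le\sum_{l\in K}\bar\Delta_l\le\mathbb E\big[|T^+|-|T^-|\big].$$

*(b) Suppose $|\mathrm{Bias}|\ge\varepsilon>0$ and some sufficient set has at most $k$ elements. Observe $(T^+,T^-)$ on*
$$B\ge32k^2\varepsilon^{-2}\log(2d/\delta)$$
*independent pairs. Choose the variable whose number of appearances in $T^+$ minus its number in $T^-$ is largest. With probability at least $1-\delta$, it has $\bar\Delta_l\ge\varepsilon/(2k)$.*

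*(c) Let $\varepsilon\le1/8$ and $d\ge(2k)^4$. Suppose a rule based on these $B$ reports returns a variable with $\bar\Delta_l>0$, with probability at least $1/2$, in every model covered by (b). Then*
$$B\ge\tfrac1{16}k^2\varepsilon^{-2}\log d .$$

The last expression in (a) can be estimated from the expert's answers alone. Assumptions (M) and (L) persist when elicited variables are measured and moved from $U$ into $Z$. If overlap persists and the full set $[d]$ is sufficient, a further round of comparisons therefore bounds the remaining bias. This provides a check on whether adding the detected variables has removed the confounding, a question left open in [1].

## 3 Exact Analysis of a Synthetic Experiment

The first synthetic experiment of [1] can now be analyzed in closed form. It has $d_Z=d=3$, a logistic link, $\beta=\gamma=\mathbf 1$ and $z-z'=\delta\mathbf 1$, with
$$\Lambda=\rho I,\qquad\Sigma=(0.4-\rho^2)I+0.6\,\mathbf 1\mathbf 1^\top .$$
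By Section 2.3, condition (iii-b) fails on part of the sample space for every $\rho>0$, including the value $\rho=0.05$ used there.

Here $c=(2.2-\rho^2)\mathbf 1$, $s^2=3(2.2-\rho^2)$ and $\theta=(1+\rho)\mathbf 1$. The side condition of Theorem 2(c) reduces to $\rho\le1+\rho$. For $\rho>0$, the ordering (3) therefore holds exactly when
$$\delta\le(2.2-\rho^2)/\rho .$$
The threshold is $43.95$ at $\rho=0.05$ and $3.45$ at $\rho=0.55$.

**Limitations and future work.** Theorem 3 assumes exact matching and error-free comparisons in both directions, and its lower bound concerns rules that use only these comparisons. A variable with $\bar\Delta_l>0$ is related to treatment given $Z$, but it need not cause treatment. Without its side condition, Theorem 2(c) may leave a gap between the necessary and the sufficient condition. We do not know whether the exponent $1/3$ arising in Proposition 3 is optimal.

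# Supplementary Material

## A Proofs

We use three published facts.

- **FKG inequality [12].** A log-supermodular probability mass function on the subsets of a finite set is associated. Zero masses are allowed.
- **Independent inputs [2].** A vector of non-decreasing functions of independent real random variables is associated. In particular, every law on $\mathbb R$ is associated.
- **Pairwise criterion [11].** A strictly positive function on a product of subsets of $\mathbb R$ is log-supermodular if it is so in each pair of coordinates with the others fixed.

Condition on $V\wedge W=\underline u$ and $V\vee W=\overline u$, and put $J=\{l:\underline u_l<\overline u_l\}$. For $T\subseteq[d]$, let $u^T$ equal $\overline u$ on $T$ and $\underline u$ elsewhere. Then
$$V=u^{T^+},\qquad W=u^{T^-},\qquad T^-=J\setminus T^+ .$$
Every non-decreasing set function is a constant plus a non-negative combination of indicators of upward-closed families. There are finitely many such families, so one null set in Definition 1 serves for all $\phi$. We may therefore let $\phi$ depend on $(\underline u,\overline u)$.

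**Lemma 1 (Common reference law).** *Let $P$ and $Q$ have densities $a$ and $b$ with respect to a probability law $R$, with $a$ non-decreasing and $b$ non-increasing. If $R$ is associated, then $P\succeq_{st}R\succeq_{st}Q$. If $R$ has a log-supermodular density $g$ with respect to a $\sigma$-finite product measure $\nu$, then $P\succeq_{wp}Q$.*

*Proof.* For bounded non-decreasing $\phi$, association and truncation of $a$ give
$$\int\phi\,dP-\int\phi\,dR=\mathrm{Cov}_R(\phi,a)\ge0 .$$
Likewise $\mathrm{Cov}_R(\phi,b)\le0$. This proves the first claim.

For the second, consider the $2^d$ maps that exchange $v_l$ and $w_l$ for all $l$ in a given set. They preserve both $\nu\otimes\nu$ and $(v\wedge w,v\vee w)$. They send $(v,w)$ to each point $(u^T,u^{J\setminus T})$, $T\subseteq J$, equally often. Averaging the density of $(V,W)$ over these maps gives, almost surely,
$$P(T^+=T\mid\underline u,\overline u)\ \propto\ q(T)\,r(T),\qquad T\subseteq J,\tag{6}$$
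where
$$q(T)=g(u^T)\,g(u^{J\setminus T}),\qquad r(T)=a(u^T)\,b(u^{J\setminus T}).$$

The map $T\mapsto u^T$ takes intersections and unions to minima and maxima. Complementation exchanges intersections and unions. Hence both factors of $q$ are log-supermodular in $T$, and so is $q$. Also $q(T)=q(J\setminus T)$, and $r$ is non-decreasing.

Given a non-decreasing $\phi$, let $\psi(T)=\phi(T)-\phi(J\setminus T)$. This function is non-decreasing, and $\sum_Tq(T)\psi(T)=0$ by the symmetry of $q$. The FKG inequality for $q$, normalized, gives $\sum_Tq(T)r(T)\psi(T)\ge0$. By (6), this is the inequality of Definition 1. ∎

**Proof of Proposition 1.** By Bayes' rule,
$$\frac{dP_z^1}{dP_z}=\frac{\pi(z,\cdot)}{\pi(z)},\qquad\frac{dP_z^0}{dP_z}=\frac{1-\pi(z,\cdot)}{1-\pi(z)} .\tag{7}$$
Consequently
$$\int\phi\,dP_z^1-\int\phi\,dP_z^0=\frac{\mathrm{Cov}_{P_z}(\phi,\pi(z,\cdot))}{\pi(z)(1-\pi(z))}.$$
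Any bounded non-decreasing function becomes an admissible propensity after an increasing affine map into $[1/4,3/4]$. Letting $\phi$ range over bounded non-decreasing functions proves part 2. Taking $\phi=\mathbb 1\{u_l>t\}$ proves part 1, since
$$\mathrm{Cov}(\mathbb 1\{U_l>t\},\psi)=P_z(U_l>t)\big(\mathbb E[\psi\mid U_l>t]-\mathbb E\psi\big).$$
Sufficiency in part 3 follows from (7) and Lemma 1.

For necessity it is enough, by the pairwise criterion and relabeling, to treat coordinates $1$ and $2$. Take $\pi(z,u)=\sigma(u_1)$ and $\phi(T)=\mathbb 1\{2\in T\}$. Formula (6) did not use log-supermodularity. When $1,2\in J$, within-pair dominance therefore gives
$$\sum_{T\subseteq J}q(T)\,r(T)\,\big(2\cdot\mathbb 1\{2\in T\}-1\big)\ge0 .\tag{8}$$
Here $r(T)=r_+$ if $1\in T$ and $r(T)=r_-$ otherwise, with $r_+>r_-$. For $J=\{1,2\}$, inequality (8) reads
$$(r_+-r_-)\big[g_z(\underline u)g_z(\overline u)-g_z(u^{\{1\}})g_z(u^{\{2\}})\big]\ge0,$$
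which is the required inequality. On a finite grid, every such $(\underline u,\overline u)$ has positive probability, and we are done.

On $\mathbb R^d$, inequality (8) holds with $J=[d]$ for almost every $\underline u\le\overline u$. By continuity, the sum over $T\subseteq[d]$ is non-negative for all $\underline u\le\overline u$. Setting $\underline u_l=\overline u_l$ for $l\ge3$ gives $2^{d-2}$ times the last display. ∎

**Proof of Proposition 2.** For bounded non-decreasing $\psi$, take $\phi(T)=\psi(u^T)$. This gives $\mathbb E\psi(V)\ge\mathbb E\psi(W)$.

Next fix $K$ and any Borel set $E$, and take
$$\phi(T)=|T\cap K|-\mathbb 1\{(u^T)_K\in E\}.$$
Adding an element of $K$ to $T$ raises the first term by one and changes the second by at most one. Adding any other element changes neither term. So $\phi$ is non-decreasing, and
$$0\le\mathbb E\phi(T^+)-\mathbb E\phi(T^-)=\sum_{l\in K}\Delta_l-\big(P(V_K\in E)-P(W_K\in E)\big).$$
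Taking the supremum over $E$ gives (4).

On $\{0,1\}^d$, the function $u\mapsto\sum_{l\in K}u_l-\mathbb 1\{u_K\in E\}$ is itself non-decreasing, and $\Delta_l=\mathbb EV_l-\mathbb EW_l$. So stochastic dominance suffices. ∎

**Proof of Proposition 3.** Let $n=m^2$. Take independent fair bits $\xi$ and $\omega_{j,i}$ for $j\le n$ and $i\le m$, and regard $\omega$ as $n$ blocks of $m$ bits. Define
$$U_{j,i}=2^{m+1}\omega_{j,i}+\sum_{t=1}^m2^t\omega_{j,t}+\xi .$$
The vector $U$ is a non-decreasing function of independent bits, so it is associated. It also determines $(\omega,\xi)$.

*Monotonicity.* Let $H=|\omega|+n\xi$, where $|\omega|$ counts ones. Suppose $U(\omega,\xi)\le U(\omega',\xi')$. Comparing leading digits gives $\omega\le\omega'$. If also $\xi=1$ and $\xi'=0$, then $\omega$ and $\omega'$ must differ in every block, so $|\omega'|\ge|\omega|+n$. Thus $H$ is non-decreasing in $U$ on the support of $U$.

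Let the propensity be the indicator of the upward closure of the support points with $H>(d+n)/2$. Then (M) holds and $X=\mathbb 1\{H>(d+n)/2\}$. Both treatment values occur and $U$ determines $X$, so $d_{TV}(V,W)=1$.

*The reports.* For either value of $\xi$, the event $X\ne\xi$ requires a one-sided deviation of $|\omega|$ from $d/2$ of at least $n/2$. Hoeffding's inequality gives
$$P(X\ne\xi)\le e^{-n^2/(2d)}=e^{-m/2}.$$
The laws obtained by conditioning on two events $E$ and $E'$ are at total variation distance
$$1-\frac{P(E\cap E')}{\max\{P(E),P(E')\}}\le\frac{P(E\triangle E')}{P(E')}.$$
Replacing $X=1$ by $\xi=1$ and $X=0$ by $\xi=0$ thus changes the law of the pair by at most $4e^{-m/2}$.

After this replacement, the two units have independent uniform arrays $\omega$ and $\omega'$. With probability at least $1-n2^{-m}$ these differ in every block. On that event, no coordinate comparison depends on the last digits $\xi,\xi'$. So the report can be coupled to equal, on that event, the report for two independent unconditioned draws of $U$. Adding the two errors gives $\epsilon_m$. ∎

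**Proof of Proposition 4.** As in [1], the balancing property $X\perp\!\!\!\perp Z\mid\pi(Z)$ gives
$$P(U\mid\pi(Z)=p,X=x)=\int P_z^x\ P(dz\mid\pi(Z)=p).$$
The mixing law does not depend on $x$, so integrating (1) gives (2). ∎

**Proof of Proposition 5.** Integrate (iii-b) along the segment from $z'$ to $z$. This shows that $h^{(x)}(z,u)/h^{(x)}(z',u)$ is non-increasing in $u$. According as $x=1$ or $x=0$, we have
$$\frac{dP_{z'}^1}{dP_z}\propto\frac{h^{(1)}(z',\cdot)}{h^{(1)}(z,\cdot)}\,\pi(z,\cdot)\qquad\text{or}\qquad\frac{dP_z^0}{dP_{z'}}\propto\frac{h^{(0)}(z,\cdot)}{h^{(0)}(z',\cdot)}\,\big(1-\pi(z',\cdot)\big).$$
By (M), the first is non-decreasing and the second is non-increasing. This proves part 1.

For part 2, apply Lemma 1 with $R=P_z$ in the first case of (C), and with $R=P_{z'}$ in the second. The other density is supplied by (7).

For part 3, a constant propensity shows necessity. Sufficiency follows from the chain $P_{z'}^1\succeq_{st}P_{z'}\succeq_{st}P_z\succeq_{st}P_z^0$, whose outer links come from Lemma 1. ∎

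**Proof of Theorem 1.** Part (a) follows from Propositions 1, 4 and 5. Part (b) follows from (a) and Propositions 1, 2 and 5. The necessity statements in (c) are in Proposition 1. Example 5 shows that the constant is optimal. ∎

**Proof of Theorem 2.** Write $\mu=\alpha+\theta^\top z$ and $\mu'=\alpha+\theta^\top z'$, so that $\mu-\mu'=\theta^\top e$ for $e=z-z'$. Given $Z=z$, put $S=\gamma^\top(U-\Lambda z)\sim\mathcal N(0,s^2)$. Gaussian regression gives
$$U=\Lambda z+cS/s^2+G,$$
where $G$ is independent of $S$ and its law does not depend on $z$. Treatment has probability $F(\mu+S)$, so $G$ is independent of $(S,X)$.

Let $S_1$ have the law of $S$ given $(z',X=1)$, and let $S_0$ have its law given $(z,X=0)$. Using the same $G$ for both units, any coupling of $S_1$ and $S_0$ yields a coupling of $V\sim P_{z'}^1$ and $W\sim P_z^0$ with
$$V-W=-\Lambda e+c\,(S_1-S_0)/s^2 .\tag{9}$$

(a) Take $e=0$. Lemma 1 on $\mathbb R$ gives $S_1\succeq_{st}S_0$, so the quantile coupling has $S_1\ge S_0$. Hence $c\ge0$ suffices. Since $\mathrm{Cov}(S,F(\mu+S))>0$, we have $\mathbb ES_1>\mathbb ES_0$. Taking means in (9) shows that $c\ge0$ is necessary.

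(b) Write $X=\mathbb 1\{\mu+L>0\}$, where $L$ is $S$ plus independent standard normal noise. Regressing $U$ on $L$ in place of $S$ gives a coupling with
$$V-W=-\Lambda e+\frac{c\,(L_1-L_0)}{1+s^2}.$$
Here $L_1$ is $L$ conditioned on $L>-\mu'$, and $L_0$ is $L$ conditioned on $L\le-\mu$. Thus $L_1-L_0\ge\theta^\top e$, and the stated conditions give $V\ge W$ whenever $e\ge0$.

Conversely, $c\ge0$ follows from (a). Let $z=-z'$ be $t$ times the $j$th unit vector, and let $t\to\infty$. The mean overshoot of a Gaussian above a threshold stays bounded as the threshold increases. Since $\theta_j\ge0$, we get $\mathbb EL_1=t\theta_j+O(1)$ and $\mathbb EL_0=-t\theta_j+O(1)$. Therefore
$$0\le\mathbb E[V-W]=2t\Big(\frac{c\,\theta_j}{1+s^2}-\Lambda_{\cdot j}\Big)+O(1),$$
which gives the condition for column $j$.

(c) *Sufficiency.* Let $\lambda=\min\{1,(4+\theta^\top e)/(4+s^2)\}$. The densities of $S_1-\lambda s^2$ and of $S_0$ at $y$ are proportional to
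$$\exp\Big(-\frac{(y+\lambda s^2)^2}{2s^2}\Big)\sigma(\mu'+\lambda s^2+y)\qquad\text{and}\qquad\exp\Big(-\frac{y^2}{2s^2}\Big)\big(1-\sigma(\mu+y)\big).$$
Since $0\le\sigma'\le1/4$, the logarithm of their ratio has derivative
$$1-\lambda-\sigma(\mu'+\lambda s^2+y)+\sigma(\mu+y)\ \ge\ 1-\lambda-\tfrac14\big(\lambda s^2-\theta^\top e\big)_+\ \ge\ 0 .$$
The last step uses $\lambda\le1$ and $\lambda(4+s^2)\le4+\theta^\top e$. Hence $S_1-\lambda s^2\succeq_{st}S_0$. The quantile coupling in (9) gives $V-W\ge\lambda c-\Lambda e\ge0$.

*Necessity.* Use the identity $1-\sigma(y)=\exp(-y)\sigma(y)$ and complete the square. This shows that $P_z^0$ is $\mathcal N(\Lambda z-c,\Sigma)$ reweighted by $\sigma(\alpha+\beta^\top z+\gamma^\top u)$.

Under this Gaussian law, $\gamma^\top U$ given $U_l=t$ is Gaussian with constant variance and with mean of slope $c_l/\Sigma_{ll}\ge0$ in $t$. So $W_l$ has a non-decreasing density with respect to $\mathcal N((\Lambda z)_l-c_l,\Sigma_{ll})$, and it dominates that law. On the other hand, $P_{z'}^1\le P_{z'}/\pi(z')$ as measures. Writing $\bar\Phi$ for the standard normal tail, (3) implies, for every $t$,
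$$\bar\Phi\Big(\frac{t-(\Lambda z)_l+c_l}{\sqrt{\Sigma_{ll}}}\Big)\le P(W_l>t)\le P(V_l>t)\le\frac1{\pi(z')}\,\bar\Phi\Big(\frac{t-(\Lambda z')_l}{\sqrt{\Sigma_{ll}}}\Big).$$
If $(\Lambda e)_l>c_l$, the ratio of the left side to the right side diverges as $t\to\infty$. Hence $\Lambda e\le c$.

Finally, $\Lambda e\le c$ and $s^2\Lambda e\le(\theta^\top e)c$ together give $(4+s^2)\Lambda e\le(4+\theta^\top e)c$. So under the side condition, the necessary condition implies the sufficient one. ∎

**Proof of Theorem 3.** (a) Put $\psi_z(u_K)=\mathbb E[Y_0\mid z,u_K]\in[0,1]$. Sufficiency of $K$ gives $\mathbb E[Y_0\mid z,X=x]=\int\psi_z\,dP_z^x$. Therefore
$$\mathrm{Bias}=\int\Big(\int\psi_z\,dP_z^1-\int\psi_z\,dP_z^0\Big)P(dz\mid X=1).$$
The inner difference is at most $d_{TV}(V_K,W_K)$ in absolute value. Apply (4) at each $z$ and average. The second inequality holds because (4), applied to singletons, gives $\bar\Delta_l\ge0$ for all $l$.

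(b) By (a), some $\bar\Delta_l$ is at least $\varepsilon/k$. Estimate each $\bar\Delta_l$ by the sample mean of $\mathrm{sign}(V_l-W_l)$. By Hoeffding's inequality, all $d$ errors are at most $\varepsilon/(4k)$, except with probability
$$2d\exp\big(-B\varepsilon^2/(32k^2)\big)\le\delta .$$
When they are, the maximizer has $\bar\Delta_l\ge\varepsilon/(2k)$.

(c) We use a standard change of measure. Take the model of Example 5 with $\eta=2\varepsilon/k$. Its bias is at least $2\varepsilon(1-4\varepsilon)\ge\varepsilon$. The observed signs are independent, with mean $\eta$ on $K$ and mean $0$ elsewhere. So the rule's output $\hat l$ is correct exactly when $\hat l\in K$.

Fix $k$ disjoint blocks of $n=\lfloor d/k\rfloor$ coordinates. Form $K$ by choosing an index $K_j$ uniformly and independently from each block. Fix $j$ and condition on the other indices. Let $Q$ be the law of the data when every sign in block $j$ is fair. The likelihood ratio of the case $K_j=l$ against $Q$ has second moment $(1+\eta^2)^B$ under $Q$. Two applications of Cauchy–Schwarz give
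$$P(\hat l=K_j)\le\frac1n\sum_{l\text{ in block }j}\sqrt{(1+\eta^2)^B\,Q(\hat l=l)}\le\sqrt{\exp(B\eta^2)/n}.$$
Sum over $j$. Success probability $1/2$ then requires
$$\exp(B\eta^2)\ge\frac n{4k^2}\ge\frac d{(2k)^3}\ge d^{1/4}.$$
Substituting $\eta=2\varepsilon/k$ proves the claim. ∎

## B Supporting Examples

**Example 2 (The assumptions are strictly weaker).** Let $\xi_1,\xi_2,\xi_3$ be independent standard normals. The vector $U=(\xi_1,\xi_2,\xi_1+\xi_2+\xi_3)$ is associated. Its log-density has mixed derivative $-1$ in $(u_1,u_2)$, so (L) fails.

Next let $Z,U_1,U_2$ be independent standard normals, with $\pi(z,u)=\sigma(z+u_1+u_2)$. For both values of $x$,
$$\partial_{u_1}\partial_{u_2}\log h^{(x)}=-\pi(1-\pi)<0,$$
so (iii-a) fails everywhere. Yet (M), (L) and (C) hold, and Theorem 1 gives $Z$-dominance within pairs.

Condition (C) also allows positive dependence between $Z$ and $U$. Let $U$ be binary and $Z$ scalar, with $g_z(u)\propto\exp(z\,\tau^\top u)\,g_0(u)$. Let the propensity be logistic with $\gamma\ge0$. Changing $u_l$ from $0$ to $1$ raises $\log\pi(z',u)$ by at least $\gamma_l(1-\max_u\pi(z',u))$. So (C) holds whenever
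$$(z-z')\,\tau\le\big(1-\max_u\pi(z',u)\big)\,\gamma .$$

**Example 3 (Marginal dominance without association).** On $\{0,1\}^4$, give mass $3/8$ to the zero vector and $1/8$ to each of the five vectors with at least three ones. Given either value of $U_1$, the other coordinates are all one with probability $1/4$. Otherwise they contain two ones if $U_1=1$ and none if $U_1=0$. By symmetry, the condition in part 1 of Proposition 1 holds. Association fails because
$$\mathrm{Cov}(U_1U_2,U_3U_4)=\tfrac18-\big(\tfrac38\big)^2<0 .$$

**Example 4 ($\pi$-matching can lose the signal).** Let $Z$ be uniform on $[n]$, let $\xi$ be an independent fair bit, and set
$$U=2Z+\xi,\qquad\pi(z,u)=\tfrac14+\tfrac12\mathbb 1\{u>2z\}.$$
Assumptions (M) and (L) hold, and $\pi(z)=1/2$ for all $z$. A $\pi$-matched pair has $d_{TV}(V,W)=1/2$. When its two values of $Z$ differ, the comparison is symmetric. They agree with probability $1/n$, so $\Delta_1=1/(2n)$.

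**Example 5 (Sharpness of the signal bound).** Let $Z$ be constant and $X$ a fair bit. Fix $K\subseteq[d]$ with $|K|=k$, and fix $0<\eta\le1/(4k)$. Given $X$, let the coordinates of $U\in[0,2]^d$ be independent, each with a density that is constant on $[0,1]$ and on $(1,2]$. Let $P(U_l>1\mid X)$ equal $2\eta$ if $l\in K$ and $X=1$, and $\eta$ otherwise.

Write $f_x$ for the density given $X=x$, and put $N(u)=|\{l\in K:u_l>1\}|$. Then $f_1/f_0=\exp(\kappa_0+\kappa N)$ for constants $\kappa_0$ and $\kappa>0$. The propensity is $\sigma(\kappa_0+\kappa N)$, so (M) holds. The density of $U$ is
$$\tfrac12f_0\,\big(1+\exp(\kappa_0+\kappa N)\big).$$
Here $f_0$ is a product and $y\mapsto\log(1+\exp y)$ is convex. Also $N$ is non-decreasing, with $N(u\wedge v)+N(u\vee v)=N(u)+N(v)$. Hence (L) holds.

The signs of $V_l-W_l$ are independent. They have mean $\Delta_l=2\eta(1-\eta)-\eta(1-2\eta)=\eta$ on $K$, and mean $0$ elsewhere. Take $Y_0=Y_1=\mathbb 1\{N(U)\ge1\}$. Then $K$ is sufficient, and
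$$d_{TV}(V_K,W_K)\ \ge\ \mathrm{Bias}=(1-\eta)^k-(1-2\eta)^k\ \ge\ k\eta\,(1-2k\eta).$$
Since $\sum_{l\in K}\Delta_l=k\eta$, letting $\eta\to0$ shows that the constants in (4) and in Theorem 3(a) cannot be improved.
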